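# The Minimax Rates of Adaptive Compressive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-down adaptive sensing is known to acquire tree-sparse signals very efficiently when every coefficient on the tree is large. Images need not satisfy this assumption. We determine what adaptive sensing achieves without it. First, we analyze a top-down procedure that takes two random projections of each subtree it visits. It satisfies an oracle inequality for every signal, with no logarithmic factors, and the resulting error bound is optimal over all adaptive strategies. Next, we find the exact order of the minimax squared error for piecewise smooth images in every dimension $d\ge2$, given sensing energy $R$. In the plane it is $R^{-1/5}$ for linear methods such as PCA, $R^{-1/4}$ for non-adaptive compressive sensing, and $R^{-1/3}(\log R)^{2/3}$ for adaptive sensing. Finally, we find the adaptive rate for images with smooth, separated edges. For planar $C^2$ cartoons it is $R^{-1/2}$, the same as for images with no edges.

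## I. Introduction

In noisy compressive sensing (CS), an unknown element $f$ of a real Hilbert space is observed through measurements

$$y_t=\langle\phi_t,f\rangle+\xi_t,\qquad t=1,\dots,m,\tag{1}$$

where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. The limited resource is the *sensing energy* $\sum_t\|\phi_t\|^2$, for which there is a budget $R$. An *adaptive* procedure may use past observations and private randomness to choose each test vector and to decide when to stop. A *non-adaptive* procedure chooses all its test vectors, possibly at random, before observing anything.

For general $k$-sparse vectors in $\mathbb R^n$, adaptivity is worth little: no procedure has worst-case squared error of smaller order than $kn/R$ [3]. Soni and Haupt [1] showed that structure can change this. Suppose the support is a rooted subtree of a known tree of orthonormal atoms. They measure the root coefficient and descend to the children of each node whose measurement is significant, as had been proposed for wavelet imaging in [4], [5]. A second pass over the recovered support gives error $O(k^2/R)$, whatever the ambient dimension. Lower bounds for support recovery followed in [2], and other structures were treated in [6], [7].

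The guarantee in [1] requires every coefficient on the subtree to exceed a constant times $\sqrt{(k/R)\log k}$. For images this is a serious restriction. A small textured object can have substantial fine-scale wavelet coefficients although all their ancestors vanish. The theory therefore leaves open the question that motivated it: does adaptive sensing reduce the reconstruction error for images, and by how much?

We answer this question. Our first contribution is a top-down procedure that needs no assumption on the signal. It tests a node by projecting onto random combinations of the atoms *below* that node. The cost of a subtree is then the sum, over its nodes, of the square root of the number of atoms below the node. We show that this cost is unavoidable.

Our second contribution is the order of the minimax mean squared error for two standard image models. Some special cases follow, each for $C^2$ regions.

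| Image model | Non-adaptive | Adaptive |
|---|---|---|
| Plane, edge set of dimension 1 | $R^{-1/4}$ | $R^{-1/3}(\log R)^{2/3}$ |
| Volume, edge set of dimension 2 | $R^{-1/6}$ | $R^{-1/5}$ |
| Plane, separated $C^2$ edges | at least $R^{-1/3}$ | $R^{-1/2}$ |

To our knowledge, minimax rates for these models under (1) were not previously known. The closest results concern adaptive *point* sampling of images [10], [11], which is a different experiment: a point sample can neither combine distant pixels nor concentrate energy on a thin region.

Several ingredients have precedents. Hierarchical searches that measure sums of atoms appear in [7]–[9]. Estimating a norm by Gaussian projections is standard in sketching [12]. Our lower bounds use the testing approach of [3]. Our pruning rule turns out to be a randomized relative of the tree algorithm of Binev and DeVore [13], [14].

Section II gives the procedure and its oracle inequality. Section III treats piecewise smooth images, and Section IV treats smooth edges. Section V discusses the results, and Section VI contains the proofs. Constants implied by $\lesssim$ and $\asymp$ depend only on the tree degree and on the fixed parameters of the basis and image class.

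## II. Adaptive CS Without a Minimum Amplitude

Let $\psi_1,\dots,\psi_n$ be orthonormal atoms indexed by the leaves of a finite rooted tree in which each node has at most $b\ge2$ children. A dictionary with atoms at internal nodes, such as those learned in [1], is covered by attaching each such atom as an extra leaf. Put $\theta_i=\langle f,\psi_i\rangle$. For a node $v$, let $G_v$ be the set of leaves at or below $v$, and let $s_v=|G_v|^{1/2}$.

The procedure has one parameter $\lambda>0$. It starts by visiting the root.

- At an internal node $v$, take two measurements $y,y'$. Each uses a test vector
$$\phi=(\lambda s_v)^{-1/2}\sum_{i\in G_v}\zeta_i\psi_i$$
with fresh independent $\zeta_i\sim\mathcal N(0,1)$. Visit all children of $v$ if $y^2+y'^2\ge2\tau$, where $\tau=2\sqrt b-1$.
- At a leaf $i$, take one measurement $y$ with $\phi=\lambda^{-1/2}\psi_i$, and set $\hat\theta_i=\lambda^{1/2}y$.

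Leaves that are never visited receive $\hat\theta_i=0$.

A *rooted subtree* $\mathcal T$ is a possibly empty set of nodes closed under taking parents. Define

$$W(\mathcal T)=\sum_{v\in\mathcal T}s_v,\qquad 
\mathcal L_\lambda(\theta)=\lambda\sqrt n+\min_{\mathcal T}\Big\{\sum_{i\notin\mathcal T}\theta_i^2+\lambda W(\mathcal T)\Big\}.$$

**Theorem 1.** *(a) For every $\theta\in\mathbb R^n$ and $\lambda>0$,*

$$\mathbb E\|\hat\theta-\theta\|^2\le4b\,\mathcal L_\lambda(\theta),\qquad
\mathbb E\sum_t\|\phi_t\|^2\le\frac{4\sqrt b\,\mathcal L_\lambda(\theta)}{\lambda^2},\qquad
\mathbb E\,m\le\frac{4\sqrt b\,\mathcal L_\lambda(\theta)}{\lambda}.$$

*(b) There are $c_b,C_b>0$ with the following property. Let $\mathcal T$ be any nonempty rooted subtree of a complete $b$-ary tree. Consider the vectors supported within some rooted subtree $\mathcal T'\supseteq\mathcal T$ with $W(\mathcal T')\le C_bW(\mathcal T)$. Any adaptive procedure with expected energy at most $R$ on these vectors has mean squared error at least $c_bW(\mathcal T)^2/R$ on one of them.*

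For a vector supported within a nonempty $\mathcal T$, part (a) with $\lambda\asymp W(\mathcal T)/R$ gives error $O(W(\mathcal T)^2/R)$ at expected energy $R$. Thus $W^2/R$ is the sharp replacement for the bound $k^2/R$ of [1] when amplitudes are arbitrary. The weight $W$ is a nonconvex version of the hierarchical penalty $\sum_g\omega_g\|\theta_g\|$ used for dictionary learning in [1], [15]: it charges $|g|^{1/2}$ for each group $g$ on which $\theta$ is nonzero.

The randomness of the tests is useful. Write $e_v=\sum_{i\in G_v}\theta_i^2$, and consider an error-free rule that descends exactly when $e_v\ge\lambda s_v$. In a 4-ary tree of height $J$, put the value $\sqrt\lambda$ on the $2^J$ leaves of a binary subtree. The error-free rule explores weight at least $J2^J$, although $\mathcal L_\lambda/\lambda\le2^{J+1}$. Our procedure instead reaches a node with probability

$$\exp\Big(-\tau\sum_{v}\frac{\lambda s_v}{\lambda s_v+e_v}\Big),$$

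where the sum is over its proper ancestors. It therefore abandons long chains of marginally significant nodes. A sum of reciprocal errors along the ancestors plays the same role in near-best tree approximation [13], [14]. Here it arises from the exponential tail of a chi-square variable with two degrees of freedom.

The theorem also determines what remains of the model in [1] when the amplitude assumption is removed.

**Corollary 1.** *Place an atom at each of the $p$ nodes of a complete $b$-ary tree of height $H$, and let $H+1\le k\le p$. Over vectors supported within a rooted subtree of at most $k$ nodes, the adaptive minimax error at expected energy $R$ is of order*

$$\frac{kp}{R\log(2p/k)}.$$

So the number of nodes alone yields only a logarithmic improvement over unstructured sparsity. The polynomial gains below come from the way the nodes of an image's tree are distributed across scales.

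## III. Adaptive Sensing of Piecewise Smooth Images

We now work in $L^2([0,1]^d)$ with $d\ge2$. The $C^\beta$ norm is the maximum of the sup norms of the derivatives of order less than $\beta$ and the Hölder seminorms, of exponent $\beta-\lceil\beta\rceil+1$, of the highest of these derivatives.

Fix $\beta>0$ and $d-1\le D<d$. The class $\mathcal P=\mathcal P(\beta,D,M)$ consists of the measurable $f:[0,1]^d\to[-1,1]$ for which there is a closed *edge set* $\Gamma$ such that:

- for each $j\ge0$, $\Gamma$ meets at most $M2^{Dj}$ closed dyadic cubes of side $2^{-j}$;
- $f$ has $C^\beta$ norm at most 1 on every cube disjoint from $\Gamma$.

For $D=d-1$ this is the piecewise smooth version of the box-counting model of [10]. It allows corners, junctions, arbitrarily many small objects, and edges whose contrast fades to zero. Throughout, $M$ is a fixed, sufficiently large constant. Its size is needed only for the lower bounds.

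Let $\mathcal R(\mathcal P)$ be the infimum of $\sup_{f\in\mathcal P}\mathbb E\|\hat f-f\|^2$ over adaptive procedures whose energy never exceeds $R$. Let $\mathcal R_{\rm na}$ be the infimum over non-adaptive procedures. Let $\mathcal R_{\rm lin}$ be the infimum over non-adaptive procedures whose reconstruction is affine in the observations. The last family includes PCA, however it is trained.

Our dictionary is a piecewise polynomial wavelet basis [16]. Fix an integer $r\ge\beta$. Let $V_J$ be the space of functions that are polynomials of degree less than $r$ on each dyadic cube of side $2^{-J}$. The space $V_{J+1}\ominus V_J$ has an orthonormal basis with a fixed number $q$ of functions $\psi_{Q,1},\dots,\psi_{Q,q}$ supported on each such cube $Q$. For fixed $J$ and $l$, the *subband* $\{\psi_{Q,l}\}_Q$ is indexed by the leaves of the $2^d$-ary tree of dyadic cubes of height $J$.

A *run* with parameter $\lambda$ applies the procedure of Section II to every subband with $2^{dJ}\le1/\lambda$. It also measures each basis function of $V_0$ as a single leaf.

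The imaging procedure performs independent runs with $\lambda=1,\frac12,\frac14,\dots$. It halts just before any measurement that would take the total energy above $R$, or the energy of the current run above $R/2$. It returns the estimate from the last completed run, or zero if there is none. Once $r$ is fixed, it uses no knowledge of $\beta$, $D$ or $M$.

**Theorem 2.** *Let $\kappa=1$ if $(d,D)=(2,1)$, and $\kappa=0$ otherwise. As $R\to\infty$,*

$$\begin{aligned}
\mathcal R(\mathcal P)&\asymp R^{-\frac{\beta}{\beta+d}}+R^{-\frac{d-D}{d+D}}(\log R)^{2\kappa/3},\\
\mathcal R_{\rm na}(\mathcal P)&\asymp R^{-\frac{\beta}{\beta+d}}+R^{-\frac{d-D}{2d}},\\
\mathcal R_{\rm lin}(\mathcal P)&\asymp R^{-\frac{\beta}{\beta+d}}+R^{-\frac{d-D}{3d-D}}.
\end{aligned}$$

*The imaging procedure attains the first rate. The second rate is also a lower bound for adaptive procedures restricted to test functions with $\|\phi\|_\infty\lesssim\|\phi\|_2$.*

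To interpret the result, suppose an oracle revealed which wavelets meet $\Gamma$. Measuring the $k\asymp2^{DJ}$ of them down to scale $2^{-J}$ would give edge error $k^2/R+2^{-(d-D)J}$, whose minimum is of order $R^{-(d-D)/(d+D)}$. Adaptive sensing matches this benchmark within a constant, except for ordinary edges in the plane. There, all scales contribute equally to the cost of searching, and the price is exactly $(\log R)^{2/3}$.

The last assertion of the theorem shows where the gain comes from. Adaptively chosen Fourier samples or full-field $\pm1$ masks cannot beat the non-adaptive rate. The device must be able to concentrate its energy in space.

## IV. Images with Smooth Edges

Faster rates are possible when edges are smooth and cannot approach one another. For $\alpha>1$, let $\mathcal C=\mathcal C(\alpha,\beta,M)$ consist of the functions on the $d$-dimensional unit torus of the form

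$$f=f_0+f_1\mathbf 1\{\varphi<0\},$$

where $\|f_0\|_{C^\beta},\|f_1\|_{C^\beta}\le1$, $\|\varphi\|_{C^\alpha}\le M$, and $|\nabla\varphi|\ge1$ on the edge $\Gamma=\{\varphi=0\}$. For $d=\alpha=\beta=2$ this is a version of the cartoon model of [17]. No lower bound is placed on the contrast $f_1$.

**Theorem 3.** *As $R\to\infty$,*

$$\mathcal R(\mathcal C)\asymp R^{-\frac{\beta}{\beta+d}}+R^{-\frac{\alpha}{\alpha+2(d-1)}},\qquad
\mathcal R_{\rm na}(\mathcal C)\gtrsim R^{-\frac{\alpha}{2\alpha+2(d-1)}}.$$

The procedure for this class is again coarse-to-fine. In each of $O(\log R)$ rounds, it measures piecewise polynomials on a mesh whose cells become long and thin near the currently estimated edge.

Separation of the edges is essential. Without it, smoothness of the edges cannot improve the planar exponent $1/3$ of Theorem 2.

**Proposition 1.** *The adaptive minimax error is $\gtrsim R^{-1/3}$ already for piecewise constant images on $[0,1]^2$ with values in $\{0,\pm1\}$ and at most three parallel straight edges.*

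## V. Discussion/Conclusion

Adaptive sensing gives a polynomial improvement in reconstruction error on standard image classes, with no assumption on the size of individual coefficients. For general piecewise smooth images, the optimal rate is attained by a top-down search in which each test examines a whole subtree.

Some questions remain. The procedure for Theorem 3 uses the class parameters and an exhaustive search over a net, so an efficient and parameter-free version would be desirable. For that class we have only a lower bound on the non-adaptive rate. Finally, Theorem 1 suggests training hierarchical dictionaries with the objective $\mathcal L_\lambda$, which controls both error and energy.

## VI. Proof of Main Results

We begin with a lemma used in the lower bounds. Write $P_f$ for the law of the test vectors and observations under $f$. The chain rule for Kullback–Leibler divergence gives

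$$\mathrm{KL}(P_f\|P_{f+u})=\tfrac12\,\mathbb E_f\sum_t\langle\phi_t,u\rangle^2.\tag{2}$$

**Lemma 1.** *Let $u_{a,i}$, for $a$ in a finite set and $1\le i\le n_a$, be pairwise orthogonal with $\|u_{a,i}\|^2=e_a$. Let $\Pi$ be the projection onto their span. Let $F=F_0+\sum_aU_a$, where $F_0$ is fixed and the $U_a$ are independent. Each $U_a$ is zero with probability $1/2$ and is otherwise uniform on $\{u_{a,i}\}_i$. Suppose that a procedure applied to $F$ satisfies $\mathbb E\sum_t\|\Pi\phi_t\|^2\le R'$, and that*

$$2R'\sum_a\frac{e_a^3}{n_a}\le\Big(\sum_ae_a\Big)^2.\tag{3}$$

*Then $\mathbb E\|\hat f-F\|^2\ge\frac1{16}\sum_ae_a$.*

*Proof.* Let $\Pi_a$ project onto the span of block $a$, and put $R_a=\mathbb E\sum_t\|\Pi_a\phi_t\|^2$. Then $\sum_aR_a\le R'$. By (2) and convexity, the divergence from the law given $U_a=0$ to the law given $U_a\ne0$ is at most

$$\frac{e_a}{2n_a}\,\mathbb E\Big[\sum_t\|\Pi_a\phi_t\|^2\,\Big|\,U_a=0\Big]\le\frac{e_aR_a}{n_a}.$$

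By Pinsker's inequality, any test of $U_a=0$ errs with probability at least $\frac12\big(1-\sqrt{e_aR_a/(2n_a)}\big)$. Consider the test that compares $\|\Pi_a(\hat f-F_0)\|$ with $\sqrt{e_a}/2$. Whenever it errs, $\|\Pi_a(\hat f-F)\|^2\ge e_a/4$. Summing over $a$ and applying Cauchy–Schwarz,

$$\mathbb E\|\hat f-F\|^2\ge\frac18\Big(\sum_ae_a-\Big(\frac{R'}2\sum_a\frac{e_a^3}{n_a}\Big)^{1/2}\Big).$$

Now use (3). ∎

For $k$ blocks with $n_a=1$ and $e_a=e$, the lemma says:

$$2R'e\le k\quad\Longrightarrow\quad\mathbb E\|\hat f-F\|^2\ge ke/16.\tag{4}$$

### A. Proof of Theorem 1

*Part (a).* Put $\nu_v=1+e_v/(\lambda s_v)$. Given that an internal node $v$ is visited, its two observations are independent $\mathcal N(0,\nu_v)$ variables. Its children are therefore visited with probability $p_v=e^{-\tau/\nu_v}$.

Let $\pi_v$ be the probability of visiting $v$, and let $S=\sum_v\pi_vs_v$. Stopping at an internal node $v$ loses $e_v$, and

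$$(1-p_v)e_v\le\tau e_v/\nu_v\le\tau\lambda s_v.$$

A visited leaf contributes expected error $\lambda$. A visit to any node $v$ uses at most two measurements and expected energy at most $2s_v/\lambda$. Hence

$$\mathbb E\|\hat\theta-\theta\|^2\le\tau\lambda S,\qquad\mathbb E\sum_t\|\phi_t\|^2\le2S/\lambda,\qquad\mathbb E\,m\le2S.\tag{5}$$

Let $S_v$ be the expected weight visited at or below $v$, given that $v$ is visited. We claim that

$$S_v\le2s_v\nu_v=2(s_v+e_v/\lambda).\tag{6}$$

This holds at leaves. The children $v'$ of an internal node satisfy $\sum e_{v'}=e_v$, and $\sum s_{v'}\le\sqrt b\,s_v$ by Cauchy–Schwarz. By induction,

$$S_v=s_v+p_v\sum_{v'}S_{v'}\le s_v+2s_vp_v(\nu_v+\sqrt b-1).$$

Since $p_v\le\nu_v/(\nu_v+\tau)$, $\tau=2\sqrt b-1$ and $\nu_v\ge1$,

$$p_v(\nu_v+\sqrt b-1)\le\nu_v-\frac{\sqrt b\,\nu_v}{\nu_v+\tau}\le\nu_v-\frac12.$$

This proves (6).

Now fix $\mathcal T$. Let $\partial\mathcal T$ be the set of nodes outside $\mathcal T$ that either are the root or have their parent in $\mathcal T$. Then

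$$W(\mathcal T)+\sum_{v\in\partial\mathcal T}s_v\le\sqrt n+\sqrt b\,W(\mathcal T),\qquad\sum_{v\in\partial\mathcal T}e_v=\sum_{i\notin\mathcal T}\theta_i^2.$$

Since $S\le W(\mathcal T)+\sum_{v\in\partial\mathcal T}S_v$, (6) gives $\lambda S\le2\sqrt b\,\mathcal L_\lambda(\theta)$. Substitute this into (5).

*Part (b).* Let $A$ consist of $\partial\mathcal T$ and those leaves of the full tree that lie in $\mathcal T$. The sets $G_v$, $v\in A$, partition the leaves. Replacing an internal node by its children multiplies its weight by $\sqrt b$, so

$$\Sigma:=\sum_{v\in A}s_v=\sqrt n+(\sqrt b-1)\sum_{v\in\mathcal T\text{ internal}}s_v.$$

Also, $\Sigma$ is at least the number of leaves in $\mathcal T$, and $W(\mathcal T)\ge\sqrt n$. Thus $\Sigma\asymp W(\mathcal T)$.

Apply Lemma 1 with $u_{v,i}=(\lambda s_v)^{1/2}\psi_i$ for $v\in A$ and $i\in G_v$, where $\lambda=\Sigma/(2R)$. Condition (3) holds with equality for $R'=R$, so the error is at least $\Sigma^2/(32R)$. Each realization is supported within the union of $\mathcal T$ and one downward path from each $v\in A$. These paths have total weight at most $\Sigma/(1-b^{-1/2})$. ∎

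### B. Proof of Corollary 1

Let $j\le H$ be the largest integer with $(1+b+\dots+b^j)+b^j(H-j)\le k$, and put $h=H-j$. Then $k\asymp b^j(h+1)$ and $\log(2p/k)\asymp h+1$. We must show that the error is of order $b^{H+j}/R$.

For the lower bound, use the construction in part (b) with $A$ the set of nodes at depth $j$. It gives $\Sigma^2=b^{H+j}$, and each realization is supported within a rooted subtree of at most $k$ nodes.

For the upper bound, apply part (a) separately to the atoms at each depth $J$, viewed as the leaves of the tree truncated there. Let $\mathcal T_J$ consist of the support at depth $J$ and its ancestors. At depth $J-\ell$ it has at most $\min\{b^{J-\ell},k/(\ell+1)\}$ nodes, since these nodes begin disjoint paths of $\ell+1$ nodes.

Put $A_\ell=b^{H-\ell/2}$ and $B_\ell=kb^{\ell/2}/(\ell+1)$, so that $B_h\asymp A_h=b^{(H+j)/2}$. Then

$$\sum_JW(\mathcal T_J)\le\sum_{J,\ell}\min\{b^{J-H}A_\ell,B_\ell\}\lesssim\sum_{\ell>h}A_\ell+\sum_{\ell\le h}A_\ell^{1/4}B_\ell^{3/4}\lesssim A_h.$$

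Also $\sum_Jb^{J/2}\lesssim A_h$. Take $\lambda$ to be a sufficiently large constant times $A_h/R$. ∎

### C. Proof of Theorem 2

*Adaptive upper bound.* Every coefficient at level $J$ has square at most $2^{-dJ}$. If its cube misses $\Gamma$, Taylor's theorem and orthogonality to polynomials improve this to $O(2^{-(2\beta+d)J})$. Thus, in one subband, the cubes missing $\Gamma$ carry squared norm $O(2^{-2\beta J})$, and the others carry $O(2^{-(d-D)J})$.

The full tree has weight $O(2^{dJ})$. The subtree of cubes meeting $\Gamma$ has weight at most

$$M\sum_{j\le J}2^{Dj}2^{d(J-j)/2}\asymp(J+1)^\kappa2^{DJ},$$

because $D\ge d/2$, with equality exactly when $\kappa=1$. Comparing these two subtrees and the empty one gives

$$\mathcal L_\lambda\lesssim\lambda2^{dJ/2}+\min\{\lambda2^{dJ},2^{-2\beta J}\}+\min\{\lambda(J+1)^\kappa2^{DJ},2^{-(d-D)J}\}.$$

Sum over $2^{dJ}\le1/\lambda$. The first terms total $O(\lambda^{1/2})$, and the omitted levels carry squared norm $O(\lambda^{2\beta/d}+\lambda^{1-D/d})$. By Theorem 1, a run has expected error $O(\Psi(\lambda))$ and expected energy $O(\Psi(\lambda)/\lambda^2)$, where

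$$\Psi(\lambda)=\lambda^{\frac{2\beta}{2\beta+d}}+\lambda^{1-D/d}\big(\log_2(4/\lambda)\big)^{\kappa/2}.$$

Put $\Psi_i=\Psi(2^{-i})$. The ratios $\Psi_{i+1}/\Psi_i$ lie in a compact subinterval of $(1/2,1)$. So $\Psi_i$ decreases geometrically, while $4^i\Psi_i$ and $4^i\Psi_i^2$ increase geometrically.

Imagine that all runs are completed, with energies $\mathcal E_0,\mathcal E_1,\dots$. Since $\mathcal E_i\ge2^i$, the actual procedure halts. If it returns run $i$, then $\mathcal E_i\le R/2$ and run $i+1$ was interrupted. Either reason for interruption implies

$$\sum_{l\le i+1,\ l\ne i}\mathcal E_l>R/2.$$

This event is independent of run $i$, and has probability $O(4^i\Psi_i/R)$ by Markov's inequality. The probability that no run is completed is $O(1/R)$. Therefore

$$\mathbb E\|\hat f-f\|^2\lesssim\frac1R+\sum_{i\ge0}\Psi_i\min\{1,4^i\Psi_i/R\}\lesssim\Psi(\lambda_*),$$

where $\lambda_*$ satisfies $\Psi(\lambda_*)/\lambda_*^2\asymp R$. If the first term of $\Psi(\lambda_*)$ is the larger, then $\Psi(\lambda_*)\asymp R^{-\beta/(\beta+d)}$. Otherwise $\Psi(\lambda_*)\asymp R^{-(d-D)/(d+D)}(\log R)^{2\kappa/3}$.

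*Non-adaptive upper bounds.* Measuring an orthonormal basis of $V_J$ with equal energies gives a linear estimate with error

$$O\big(2^{2dJ}/R+2^{-2\beta J}+2^{-(d-D)J}\big).$$

Optimizing $J$ gives the bound on $\mathcal R_{\rm lin}$.

For $\mathcal R_{\rm na}$, choose $2^{(2\beta+2d)J_1}\asymp R$ and $2^{2dJ_2}\asymp R$. Spend $R/2$ on $V_{J_1}$ as above. If $J_2>J_1$, spread the rest equally over the levels $J_1\le J<J_2$. Each coefficient there is observed with variance $\sigma^2\lesssim2^{-dJ_2}$. Estimate these coefficients by least squares over vectors supported within a rooted tree of at most $k=C2^{DJ_2}$ cubes. For large $C$, this family includes the tree of cubes meeting $\Gamma$, and it contains $e^{O(k)}$ trees.

Least squares over a union of $N$ subspaces of dimension at most $k'$ has error at most a constant times the squared distance to the union plus $\sigma^2(k'+\log N)$ [18]. The total error, including the unmeasured levels, is therefore $O(2^{-2\beta J_1}+2^{-(d-D)J_2})$, as required.

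*The smooth lower bound.* Take $k=2^{dJ}$ disjoint smooth bumps of width $2^{-J}$ and height $c2^{-\beta J}$, with $c$ a small constant. Then $e\asymp2^{-(2\beta+d)J}$. With $2^{(2\beta+2d)J}$ a sufficiently large multiple of $R$, (4) gives error $\gtrsim R^{-\beta/(\beta+d)}$ for every procedure.

*The edge lower bounds.* Call the dyadic cubes of side $2^{-J}$ *pixels*, and put $n=2^{dJ}$. Consider a dyadic patch of side $2^{-j}$, where $j=\lceil J(1-D/d)\rceil$. It contains $k\asymp2^{DJ}$ pixels. Let $\Gamma$ be the union of their boundaries.

At a level $i\le J$, $\Gamma$ meets $O(1+2^{d(i-j)})$ cubes. At a level $i>J$, it meets $O(k2^{(d-1)(i-J)})$ cubes. Both counts are $O(2^{Di})$. So every $\{0,\pm1\}$-valued pattern on these pixels belongs to $\mathcal P$.

Apply (4) to the $k$ pixel indicators, with $e=1/n$. The error is $\gtrsim k/n\asymp2^{-(d-D)J}$ provided that $2R'\le kn$.

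- For an adaptive procedure take $R'=R$. Choosing $2^{(d+D)J}\asymp R$ gives $R^{-(d-D)/(d+D)}$.
- For a non-adaptive procedure, one of the $n/k$ patches receives expected energy at most $R'=Rk/n$. Choosing $n^2\asymp R$ gives $R^{-(d-D)/(2d)}$.
- If $\|\phi_t\|_\infty\lesssim\|\phi_t\|_2$, every patch receives energy $O(Rk/n)$, even under adaptivity. The same bound follows.

For linear methods, choose the patch uniformly and give its pixels independent random signs. This prior has mean zero and covariance $(k/n^2)I$ on the $n$-dimensional pixel space. The average error of an affine estimator depends only on these moments, so it is at least the Bayes error for the corresponding Gaussian prior. Let $\Phi$ be the matrix of test vectors projected onto the pixel space. That Bayes error is

$$\operatorname{tr}\big((n^2/k)I+\Phi^T\Phi\big)^{-1}\ge\frac{n}{n^2/k+R/n}.$$

It is at least $k/(2n)$ when $R\le n^3/k$. Choosing $2^{(3d-D)J}\asymp R$ gives the bound on $\mathcal R_{\rm lin}$.

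*The planar logarithm.* Let $(d,D)=(2,1)$ and $J\ge4$. For each $1\le j\le J/2$, divide the strip $2^{-j}\le x_2\le2^{1-j}$ into $2^j$ squares. These squares will be the blocks of Lemma 1. Each has $n_j=4^{J-j}$ pixels.

Tile each square by dyadic patches of $m_j$ pixels, where $m_j$ is the largest power of 4 not exceeding $2^{J-j}/J$. Each patch carries $m_j$ orthogonal $\pm1$ patterns, given by the rows of a Hadamard matrix. A square thus carries $n_j$ orthogonal functions, each of squared norm $e_j=m_j4^{-J}$.

We check that every realization $F$, with $F_0=0$, lies in $\mathcal P$. It uses at most one patch per square, and so at most $\sum_j2^jm_j\le2^J$ pixels. Let $\Gamma$ be the union of their boundaries. At a level $i\ge J$, it meets $O(2^i)$ dyadic squares. At a level $i<J$, the patches with $j>i$ lie in the strip $x_2\le2^{-i}$, which meets $O(2^i)$ dyadic squares. The remaining patches meet at most

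$$9\sum_{j\le\min(i,J/2)}2^j\big(1+m_j4^{i-J}\big)\lesssim2^i.$$

Finally,

$$\sum_j2^je_j\asymp2^{-J},\qquad\sum_j2^j\frac{e_j^3}{n_j}\asymp J^{-2}32^{-J}.$$

So (3) holds when $R\le cJ^28^J$. The least such $J$ gives error $\gtrsim2^{-J}\asymp R^{-1/3}(\log R)^{2/3}$. ∎

### D. Proof of Theorem 3

The upper bound rests on the following approximation property. Any estimate $g$ determines a small linear space that approximates $f$ much better than $g$ does. Put

$$k(\epsilon)=\epsilon^{-d/(2\beta)}+\epsilon^{-(d-1)/\alpha}.$$

**Lemma 2.** *For each $\eta>0$ there is $C_\eta$ with the following property. For every $g\in\mathcal C$ and $0<\epsilon\le1$, there is a linear space $V(g,\epsilon)$ of dimension at most $C_\eta k(\epsilon)$ such that*

$$\operatorname{dist}(f,V(g,\epsilon))^2\le\eta\big(\epsilon+\|f-g\|^2\big)\qquad\text{for all }f\in\mathcal C.$$

*Proof.* We use a small constant $c>0$ and a large power of two $N$, both chosen at the end. Other constants do not depend on them. Let $w$ be the largest power of two with $w^{2\beta}\le c\epsilon$. Let $t_0$ and $\ell(t)$ be the largest powers of two not exceeding $\min\{w,c\epsilon\}$ and $\min\{w,t^{1/\alpha}\}$, respectively. Note that $\ell(t)\le\ell(2t)\le2\ell(t)$.

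Let $\Gamma$ and $\tilde\Gamma$ be the edges of $f$ and $g$. By the implicit function theorem, each is a graph of bounded $C^\alpha$ norm in a neighborhood of fixed size around each of its points. The vertical axis may be any direction within $\pi/4$ of the normal there. In particular, each edge comes within distance $w$ of $O(w^{1-d})$ grid cubes of side $w$.

*The space.* Divide the torus into cubes $Q$ of side $w$. The *uniform partition* of $Q$ consists of its $N^d$ equal subcubes.

If $\operatorname{dist}(Q,\tilde\Gamma)\le w$, we also define a *graded partition*. Choose a point $\tilde p\in\tilde\Gamma$ nearest to $Q$. Use orthonormal coordinates $(x',z)$ centered at $\tilde p$, with $z$ normal to $\tilde\Gamma$. Write $\tilde\Gamma$ locally as $z=\tilde\gamma(x')$, and put $s=z-\tilde\gamma(x')$. Layer $t_0$ is $\{|s|\le t_0\}$. For $t=2t_0,4t_0,\dots$, layer $t$ is $\{t/2<|s|\le t\}$. Cut the part of $Q$ in layer $t$ by the dyadic grid of side $\ell(t)/N$ in $x'$ and $t/N$ in $s$.

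Let $V$ be spanned by the polynomials of degree less than $\beta$ restricted to the cells of all these partitions. Only layers with $t\lesssim w$ occur, so

$$\dim V\lesssim N^d\Big(w^{-d}+\sum_t\ell(t)^{1-d}\Big)\lesssim N^d\big(w^{-d}+w^{1-d}\log(2w/t_0)+t_0^{-(d-1)/\alpha}\big).$$

For fixed $c$ and $N$ this is $O(k(\epsilon))$.

*Reduction to cells cut by the edge.* On $Q$, let $P_0,P_1$ be the Taylor polynomials of $f_0,f_1$ at its center. Call a cell *mixed* if it meets both $\{\varphi<0\}$ and $\{\varphi>0\}$. On any other cell, one of $P_0$ and $P_0+P_1$ approximates $f$ almost everywhere within $O(w^\beta)$. On a mixed cell, $|f-P_0|\le|P_1|+O(w^\beta)$.

Let $Q^*$ be the ball of radius $Kw$ concentric with $Q$, where $K$ is a large constant independent of $c$ and $N$. We will show that each $Q$ meeting $\Gamma$ has a partition whose mixed cells have union $Z_Q$ satisfying

$$\int_{Z_Q}P_1^2\lesssim\frac1N\Big(\|f-g\|_{L^2(Q^*)}^2+w^{2\beta+d}\Big)+t_0w^{d-1}.\tag{7}$$

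The balls $Q^*$ have bounded overlap. Summing (7) therefore gives

$$\operatorname{dist}(f,V)^2\lesssim N^{-1}\|f-g\|^2+w^{2\beta}+t_0.$$

The lemma follows on taking $N$ large and $c$ small.

*Controlling the contrast.* The Remez inequality [19] says that the supremum of a polynomial of bounded degree on a cube or ball is at most a constant times its supremum on any subset occupying a fixed fraction of the volume. Apply it to the half of such a subset $E$ on which $|P|$ is smallest. For a cube or ball $B$, this gives

$$|B|\sup_BP^2\lesssim\int_EP^2\qquad(E\subset B,\ |E|\gtrsim|B|).\tag{8}$$

Suppose that a set $B\subset Q^*$ satisfies (8) and contains sets $E_\pm$ of volume $\gtrsim|B|$. Suppose these sets lie on opposite sides of $\Gamma$ and on the same side of $\tilde\Gamma$. On both sets, $g$ is within $O(w^\beta)$ of a single polynomial $\tilde P$. Up to $O(w^\beta)$, the difference $f-g$ equals $P_0-\tilde P$ on one set and $P_0+P_1-\tilde P$ on the other. Applying (8) to these two polynomials and subtracting,

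$$|B|\sup_BP_1^2\lesssim\|f-g\|_{L^2(B)}^2+w^{2\beta}|B|.\tag{9}$$

Now fix $p\in\Gamma\cap Q$.

*Case 1: $\operatorname{dist}(Q,\tilde\Gamma)>w$, or the normal lines at $p$ and $\tilde p$ make an angle greater than $\pi/4$.*

There is a ball of radius $w/2$ in $Q^*$ that misses $\tilde\Gamma$ and has a fixed fraction of its volume on each side of $\Gamma$. In the first situation, center it at $p$. In the second, center it at a point of the tangent plane to $\Gamma$ at $p$ that is within $2w$ of $p$ and at distance at least $w$ from the tangent plane at $\tilde p$. This works because, for small $c$, both edges stay within $w/10$ of these planes in $Q^*$.

Hence (9) holds with $B=Q^*$. Since $\Gamma$ is a Lipschitz graph in $Q$, the uniform partition has $|Z_Q|\lesssim|Q|/N$. This proves (7).

*Case 2: all remaining cubes.*

Use the graded partition. In its coordinates, $\Gamma$ is also a graph $z=\gamma(x')$, or equivalently $s=\delta(x')$ with $\delta=\gamma-\tilde\gamma$. Let $U$ be the union of the $O(1)$ dyadic cubes of side $w$ in the $x'$-plane that meet the projection of $Q$. On $U$, the function $\delta$ has bounded $C^\alpha$ norm and $|\delta|\lesssim w$.

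For $x'\in U$, let $I_t(x')$ be the half-open dyadic cube of side $\ell(t)$ containing $x'$. Let $T(x')$ be the largest power of two $t\ge2t_0$ with $\sup_{I_t(x')}|\delta|\ge t$. Set $T(x')=t_0$ if there is none. The function $T$ is constant on each cube $I_{T(x')}(x')$, so these cubes partition $U$.

Fix one such cube $I$, with value $T$ and side $\ell=\ell(T)$. Maximality gives $|\delta|<2T$ on $I$. Since $\ell^\alpha\le T$, Taylor's theorem and equivalence of norms on polynomials give

$$|\nabla\delta|\lesssim T/\ell\quad\text{on }I.\tag{10}$$

Put $B=\{x'\in I,\ |s|\le3T\}$. The sets $B$ belonging to different cubes $I$ are disjoint. Since $T\lesssim w$, they lie in $Q^*$ when $K$ is large.

Consider a mixed cell in layer $t$ whose base cube $I'$ meets $I$. By continuity, $\delta$ takes a value on $I'$ in the cell's $s$-interval. If $t\ge4T$, this gives $\sup_{I'}|\delta|\ge t/2$. But $I'$ has side at most $\ell(t/2)$, so this contradicts the maximality of $T$.

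Hence $t\le2T$, $I'\subset I$, and the cell lies in $B$. By (10), it also lies in $\{|s-\delta(x')|\le CT/N\}$. The mixed cells above $I$ therefore have total volume $O(|B|/N)$.

If $T=t_0$, these cells contribute $O(t_0|I|)$ to (7), since $P_1$ is bounded on $Q$. All such cubes $I$ together contribute $O(t_0w^{d-1})$.

If $T>t_0$, then $\sup_I|\delta|\ge T$. By (10), there is a fixed fraction of $I$ on which $\delta$ has one sign and $|\delta|\ge T/2$. Above that part of $I$, take

$$E_\pm=\{0<\pm(s-\delta(x'))<T/4\}.$$

These sets have volume $\gtrsim|B|$. They lie on opposite sides of $\Gamma$ and on the same side of $\tilde\Gamma$.

It remains to check (8) for the curved set $B$. Let $\tilde q$ be the Taylor polynomial of $\tilde\gamma$ at the center $x'_I$ of $I$. Then $|\tilde\gamma-\tilde q|\lesssim\ell^\alpha\le T$ on $I$. The map

$$(x',z)\mapsto\big((x'-x'_I)/\ell,\ (z-\tilde q(x'))/T\big)$$

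has constant Jacobian and sends $B$ onto a set of volume 6 inside a fixed cube. It turns polynomials of degree less than $\beta$ into polynomials of bounded degree. So (8) holds for $B$, and hence so does (9). Multiplying (9) by $O(1/N)$ and summing over $I$ proves (7). ∎

*Upper bound.* Take $\eta=1/32$, $\epsilon_i=2^{-i}$ and $g_0=0$. In round $i\ge1$, let $k_i=\dim V(g_{i-1},\epsilon_i)$. Measure each vector of an orthonormal basis of this space with energy $k_i/\epsilon_i$. The resulting unbiased estimate $\tilde f_i$ of the projection of $f$ has total variance $\epsilon_i$.

The class $\mathcal C$ is totally bounded, since averages over fine grids approximate its members uniformly in $L^2$. Let $g_i$ be the point nearest to $\tilde f_i$ in a fixed finite $\sqrt{\epsilon_i}$-net contained in $\mathcal C$. Then $\|g_i-f\|\le2\|\tilde f_i-f\|+\sqrt{\epsilon_i}$. With $r_i=\mathbb E\|g_i-f\|^2$, Lemma 2 gives

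$$r_i\le8\big(\eta(\epsilon_i+r_{i-1})+\epsilon_i\big)+2\epsilon_i\le r_{i-1}/4+11\epsilon_i.$$

Since $r_0\le4$, induction gives $r_i\le22\epsilon_i$. On every execution, the energy used through round $i$ is

$$\sum_{l\le i}k_l^2/\epsilon_l\lesssim\epsilon_i^{-(\beta+d)/\beta}+\epsilon_i^{-(\alpha+2(d-1))/\alpha}.$$

Stop at the last round for which this deterministic bound, with its constant, is at most $R$. This gives the stated rate.

*Lower bounds.* The smooth bumps of Section VI-C lie in $\mathcal C$ and give the first term.

For the second, fix a nonzero smooth function $0\le\rho\le1$ supported in $(0,1)^{d-1}$. For an integer $L\ge1$, put $k=L^{d-1}$ and $t=L^{-\alpha}/4$. Take $f_0=0$, $f_1=1$ and $\varphi(x)=\sin2\pi(x_d-\gamma(x'))$, where $x'=(x_1,\dots,x_{d-1})$ and

$$\gamma(x')=lt+t\sum_{a\in\{0,\dots,L-1\}^{d-1}}\omega_a\,\rho(Lx'-a),\qquad\omega_a\in\{0,1\}.$$

These images lie in $\mathcal C$. For a fixed integer $l$, the $k$ bits $\omega_a$ add disjointly supported functions of squared norm $e\asymp t/k$. By (4), the error is $\gtrsim t$ when $R'\le ck^2/t$. Taking $R'=R$ gives the adaptive bound.

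For $0\le l<\lfloor1/(2t)\rfloor$, the perturbations occupy disjoint pairs of slabs. A non-adaptive procedure therefore has $R'\lesssim Rt$ for some $l$. The condition becomes $R\le c'k^2/t^2$, which gives the non-adaptive bound. ∎

### E. Proof of Proposition 1

For $t\le1/4$, let $\chi=\mathbf 1_{[0,t)}-\mathbf 1_{[-t,0)}$. Let $u_a(x)=\chi(x_2-a_0-a_1x_1)$, with $a=(a_0,a_1)$ uniform on $[1/4,1/2]\times[0,1/4]$. Then $\|u_a\|^2=2t$.

Extend a test function $\phi$ by zero to $\mathbb R^2$. As a function of $a_0\in\mathbb R$, the inner product $\langle\phi,u_a\rangle$ has a Fourier transform of modulus $|\hat\phi(-a_1\omega,\omega)|\,|\hat\chi(\omega)|$. Also $|\hat\chi(\omega)|\le\min\{2t,2\pi|\omega|t^2\}$, so $|\hat\chi(\omega)|^2\le4\pi t^3|\omega|$. Plancherel's theorem and the substitution $\omega'=-a_1\omega$ give

$$\mathbb E_a\langle\phi,u_a\rangle^2\le16\iint|\hat\phi(\omega',\omega)|^2\frac{|\hat\chi(\omega)|^2}{|\omega|}\,d\omega'\,d\omega\le64\pi t^3\|\phi\|^2.$$

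By (2) and convexity, $\mathrm{KL}(P_0\|\mathbb E_aP_{u_a})\le32\pi Rt^3$. Take $t=(64\pi R)^{-1/3}$. By Pinsker's inequality, any test between the zero image and a random $u_a$ has average error probability at least $1/4$. Comparing $\|\hat f\|$ with $\sqrt{2t}/2$, as in Lemma 1, shows that the mean squared error is at least $t/8$ for one of these images. ∎
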